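\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Universality and Rigidity of Adversarial Proposal Learning\\ on a Fixed Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training can fit the input distribution of a fixed generator to a single observation. The \textit{implicit relation problem} of Kim et al.\ is that a perfect fit need not be the posterior. This paper studies which fit the training selects. We consider a smooth deterministic generator $g:\R^d\to\R^q$, $q<d$, with a uniformly well-conditioned Jacobian. Particles are drawn from a prior density and follow the gradient of the optimal Wasserstein discriminator. For $q\ge3$ and under two nondegeneracy conditions, an invertible change of summary statistics brings the limit arbitrarily close, in the weak sense, to \textit{any} distribution on the inputs that reproduce the observation. Under the same conditions, one discrepancy metric, fixed before the observation is seen, makes gradient descent an arbitrarily accurate posterior sampler outside a set of observations of arbitrarily small probability. The conditions hold for almost every small perturbation of the generator by a wide $\tanh$ layer. Conversely, for any $q\ge1$, training returns the posterior for all invertible summaries, under two centered isotropic Gaussian priors of different variance, if and only if the generator is linear up to a change of output coordinates. The constructions prove existence and carry no efficiency guarantee.
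\end{abstract}

\section{Introduction}

A discriminator can be used to invert a generator as well as to train one. Adversarial Variational Optimization (AVO) \cite{louppe} freezes a simulator and adjusts a proposal distribution on its input until the outputs resemble the data. Kim et al.\ \cite{kim} examined this approach when only one observation $x_{obs}$ is available. They pointed out that many proposals can reproduce $x_{obs}$ equally well, and they called the missing link to the posterior the \textit{implicit relation problem}. Partly for this reason, their method, Adversarial Likelihood-Free Inference (ALFI), replaces the proposal by an explicit likelihood estimate.

Non-uniqueness of the optimum does not settle the matter, because training selects one optimum. For a linear generator and an isotropic Gaussian prior, gradient descent started at the prior selects exactly the posterior. This raises two questions for nonlinear generators. Is there \textit{some} choice of summary statistics and discrepancy under which training returns the posterior? For which generators does \textit{every} lossless choice return it?

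We study these questions in a model with three features. First, the generator is smooth, deterministic and uniformly well conditioned, with more inputs than outputs. A nuisance variable is covered only if it is treated as part of the input. Second, the proposal is a population of particles, drawn from the prior and moved by exact gradients in continuous time. Third, the discriminator is optimal for the Wasserstein loss. The effects we find therefore do not come from estimation error or from a restricted proposal family.

For generic generators with at least three outputs, the first question has a positive answer to any accuracy. In fact, every distribution that fits the observation can be approached in this way, so the posterior has no special status (Theorems \ref{thm:single}--\ref{thm:generic}). This holds although the discriminator is constant in time, has no spurious critical point, and sees only the output. Two inputs with the same output react differently to the same slope. A fixed landscape can use this difference to sort the particles and then route each group to its own destination. For the second question, we show that only generators that are linear up to output coordinates qualify, when exactness is required under two Gaussian prior scales (Theorem \ref{thm:rigid}).

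\section{Previous Research}

\textit{Likelihood-free inference} usually compares a simulation with the observation through summary statistics and a discrepancy. Summaries are judged by the information they retain \cite{chen}. An invertible summary retains all of it and leaves the posterior unchanged.

\textbf{Sampling by Optimization:} Randomized maximum likelihood \cite{kitanidis,oliver} and sample-then-optimize \cite{matthews} are exact in linear Gaussian models. For nonlinear models, randomize-then-optimize \cite{bardsley} and Optimization Monte Carlo \cite{meeds} correct the optimized samples by Jacobian weights or a Metropolis step. Other methods run a Markov chain on the inputs that reproduce the data \cite{graham}, or train a new conditional generator \cite{baptista}. Mingard et al.\ \cite{mingard} give empirical evidence that uncorrected training of neural networks is close to Bayesian sampling. The sampler in this paper has no weights, no rejection step and no injected noise.

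\textbf{Implicit Bias of Gradient Flow:} For linear models and losses with a unique finite root, the solution selected by gradient descent does not depend on the loss \cite{gunasekar}. Li et al.\ \cite{li} and Marcotte et al.\ \cite{marcotte} use Lie brackets of the gradient fields of a nonlinear model to describe what a trajectory can reach and what it conserves. We borrow this viewpoint. Those results concern individual trajectories, whereas here one loss must steer a whole distribution.

\textbf{Control of Ensembles:} Bracket-generating systems can realize diffeomorphisms and transport densities when the control may depend on the full state \cite{caponigro,khesin}. Ensembles can also be steered by controls that vary in time \cite{sarychev,ruiz}, and the plan of separating clusters before moving them appears in \cite{ruiz}. Our control is one scalar function of the output, with access to neither the state nor the time. We know of no earlier universality theorem under these restrictions, and of no earlier converse to the exactness of linear generators.

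\section{Preliminary: Proposal Distribution under the Optimal Discriminator}

\subsection{Regular Generators}

Let $g:\R^d\to\R^q$ be smooth, with $1\le q<d$. Write $J$ for its Jacobian and $G=JJ^\top$. We call $g$ \textit{regular} if $\Lambda^{-1}I\preceq G(\theta)\preceq\Lambda I$ for some $\Lambda$ and all $\theta$. For example, $(\theta,u)\mapsto f(\theta)+u$ is regular for every smooth Lipschitz $f$. The \textit{fiber} $F_x=g^{-1}(x)$ is the set of inputs that reproduce $x$.

Let $E=J^\top G^{-1}$, with columns $E_1,\dots,E_q$. The vector $E_i$ is the shortest input velocity whose output velocity is the basis vector $e_i$. The \textit{lift} of a Lipschitz path $\gamma$ in $\R^q$ is a solution of
\begin{align}\label{eq:lift}
\dot\theta=E(\theta)\dot\gamma,\qquad g(\theta_0)=\gamma_0 .
\end{align}
Since $\|E\|\le\sqrt\Lambda$, lifts exist along the whole path. They define a diffeomorphism $P_\gamma$ between the fibers over the endpoints, which we call \textit{transport}. Transport along the segments $[x,y]$ identifies $\R^d$ with $\R^q\times F_x$. Hence every fiber is a nonempty connected manifold of dimension $d-q$.

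The prior $\pi$ always has a Lebesgue density. So does the prior predictive law $\PP_\pi=g_\#\pi$. The posterior $\pi_x$ is the conditional law of $\theta$ given $g(\theta)=x$. We measure errors by $W(\mu,\nu)=\inf\EE\min(|Z-Z'|,1)$, where the infimum runs over couplings of $\mu$ and $\nu$. This distance metrizes weak convergence.

\subsection{Proposal Flow}

Fix a discrepancy metric $\rho$ on $\R^q$ and an observation $x=x_{obs}$. Let $\PP_g$ be the output law of the current proposal. The Wasserstein discriminator \cite{arjovsky} maximizes $D(x)-\EE_{y\sim\PP_g}[D(y)]$ over functions that are $1$-Lipschitz for $\rho$. Since $D(x)-D(y)\le\rho(x,y)$, the function $D^*=-\rho(x,\cdot)$ is optimal against every proposal. Each particle therefore follows
\begin{align}\label{eq:flow}
\dot\theta=-\nabla(\ell\circ g)(\theta),\qquad\theta_0\sim\pi,
\end{align}
with $\ell=\rho(x,\cdot)$, and stops on reaching $F_x$.

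We call a continuous $\ell:\R^q\to[0,\infty)$ a \textit{loss for $x$} if $\ell(x)=0$ and if, on $\R^q\setminus\{x\}$, it is smooth with $|\nabla\ell|$ between two positive constants.

\begin{proposition}[\emph{Convergence of the Proposal}]\label{prop:flow}
Let $g$ be regular, and let $\ell$ be a loss for $x$ with $|\nabla\ell|\ge m$. Every trajectory of Eq.~\ref{eq:flow} is the lift of its own output path. It reaches $F_x$ in finite time, and its length is at most $\sqrt\Lambda\,\ell(g(\theta_0))/m$. The endpoint $R_\ell(\theta_0)$ is continuous in $\theta_0$. It is also continuous in $x$ for a family of losses $\ell_x(y)$ that is jointly continuous, is jointly smooth off the diagonal, and has a common $m$.
\end{proposition}

See Appendix \ref{app:basic} for the proof. We write $\pi^\ell=(R_\ell)_\#\pi$ for the trained proposal. It always fits the observation perfectly, since its output law is $\delta_x$. The implicit relation problem is now the problem of comparing $\pi^\ell$ with $\pi_x$.

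A \textit{lossless summary} is a smooth diffeomorphism $\Psi$ of $\R^q$ that equals the identity outside a compact set. With the Euclidean discrepancy, it gives the loss
\begin{align*}
\ell_{\Psi,x}(y)=|\Psi(y)-\Psi(x)| .
\end{align*}
Squaring a loss changes only the speed along the trajectories. Our results for $\ell_{\Psi,x}$ therefore also describe least-squares inversion of $\Psi\circ g$ from a random start.

\section{Universality and Rigidity of the Trained Proposal}

We call a regular generator \textit{nondegenerate} if $3\le q<d$ and the following conditions hold.
\begin{itemize}
\item[(H)] At every $\theta$, the iterated Lie brackets of $E_1$ and $E_2$, of length at least two, span $\ker J(\theta)$.
\item[(S)] With $a=G_{1q}/G_{qq}$, the derivatives $a,E_1a,E_1^2a,\dots$ separate the points of each fiber.
\end{itemize}
Condition (H) lets loops in the output space move an input anywhere within its fiber. Condition (S) lets the response to a slope reveal the input. Neither condition involves the prior or the observation.

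\subsection{Universality at a Single Observation}

\begin{theorem}[\emph{Every Perfect Fit Can Be Approached}]\label{thm:single}
Let $g$ be nondegenerate, and let $\pi$ have a density. Let $x\in\R^q$, let $\nu$ be any probability measure on $F_x$, and let $\epsilon>0$.\\
(i) There is a lossless summary $\Psi$, equal to the identity near $x$ and outside the $\epsilon$-ball around $x$, such that $W(\pi^{\ell_{\Psi,x}},\nu)\le\epsilon$.\\
(ii) The same trained proposal is produced by a discriminator $D$ that is $1$-Lipschitz for the Euclidean metric and satisfies $\sup_y|D(y)-D^*(y)|\le\epsilon$, where $D^*(y)=-|y-x|$.
\end{theorem}

\begin{remark}
See Appendix \ref{app:single} for the proof. By (i), sufficiency of the summary places no restriction on the trained proposal, up to weak closure, beyond the fit itself. By (ii), neither does closeness to the optimal discriminator in the supremum norm, which is the notion of closeness used in \cite{kim}. Some restriction on $q$ is needed. When $q=1$, all trajectories are gradient lines of $g$, so $\pi^\ell$ does not depend on $\ell$.
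\end{remark}

The proof modifies the loss in a thin shell around the observation. A fine corrugation of the level sets forces the outputs to follow prescribed paths. An unmodified layer deflects each output by an amount that depends on its input. Alternating the two sorts the particles into small groups, and each group is then sent around its own loop.

\subsection{One Discrepancy for Most Observations}

In Theorem \ref{thm:single}, the summary depends on $x$. The next theorem gives a discrepancy that is chosen before the observation.

\begin{theorem}\label{thm:metric}
Let $g$ be nondegenerate, and let $\pi$ have a density. Let $(\nu_x)$ be a Markov kernel with $\nu_x(F_x)=1$ for $\PP_\pi$-almost every $x$, and let $\epsilon>0$. There are a metric $\rho$ on $\R^q$ and a compact set $A$ with $\PP_\pi(A)\ge1-\epsilon$ such that the following hold.\\
(i) The metric $\rho$ is smooth off the diagonal and bi-Lipschitz equivalent to the Euclidean metric.\\
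(ii) For every $x\in A$, the function $\rho(x,\cdot)$ is a loss for $x$, and $W(\pi^{\rho(x,\cdot)},\nu_x)\le\epsilon$.
\end{theorem}

The proof is in Appendix \ref{app:metric}. Taking $\nu_x=\pi_x$ answers the first question of the introduction.

\begin{corollary}[\emph{Posterior Sampling by Gradient Descent}]
For every nondegenerate generator, every prior density and every $\epsilon>0$, there is a discrepancy metric with the following property. With probability at least $1-\epsilon$ over $x_{obs}\sim\PP_\pi$, the proposal trained against the optimal Wasserstein discriminator is within $W$-distance $\epsilon$ of the posterior.
\end{corollary}

\subsection{Neural Networks as Nondegenerate Generators}

\begin{theorem}[\emph{Nondegeneracy Is Generic}]\label{thm:generic}
Let $3\le q<d$, let $g_0:\R^d\to\R^q$ be smooth, and let $n\ge2d+2\binom{3d+2}{d}$. For Lebesgue-almost every choice of $(w_j,v_j,b_j)\in\R^q\times\R^d\times\R$, $j\le n$, the generator
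\begin{align*}
g(\theta)=g_0(\theta)+\sum_{j=1}^n w_j\tanh(\langle v_j,\theta\rangle+b_j)
\end{align*}
is nondegenerate whenever it is regular.
\end{theorem}

\begin{remark}
See Appendix \ref{app:generic} for the proof. If $g_0$ is regular and $\sum_j|w_j||v_j|$ is small, then $g$ is regular. In particular, Theorems \ref{thm:single} and \ref{thm:metric} apply to networks arbitrarily close to a full-rank linear generator.
\end{remark}

\subsection{Rigidity of Generators That Always Return the Posterior}

We call $g$ \textit{exact for $\pi$} if, for every lossless summary $\Psi$, we have $\pi^{\ell_{\Psi,x}}=\pi_x$ for $\PP_\pi$-almost every $x$. Exactness concerns only the end of training, but it implies a local identity.

\begin{proposition}\label{prop:local}
Let $g$ be regular, and let $\pi$ have a smooth positive density, also written $\pi$. If $g$ is exact for $\pi$, then each function $\operatorname{div}E_i+\langle E_i,\nabla\log\pi\rangle$ is constant on every fiber.
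\end{proposition}

\begin{theorem}[\emph{Rigidity}]\label{thm:rigid}
Let $g$ be regular, with $1\le q<d$. The following are equivalent.\\
(i) The generator is exact for $\mathcal N(0,\tau I)$ for two different values of $\tau>0$.\\
(ii) The generator is exact for $\mathcal N(0,\tau I)$ for every $\tau>0$.\\
(iii) We have $g(\theta)=\Phi(B\theta)$ for a $q\times d$ matrix $B$ of rank $q$ and a diffeomorphism $\Phi$ of $\R^q$.
\end{theorem}

\begin{remark}
See Appendix \ref{app:rigid} for the proofs. Regularity cannot be dropped. The generator $g(\theta)=|\theta|$ fails it only at the origin, and radial descent returns its posterior under every centered isotropic Gaussian prior.
\end{remark}

\section{Conclusions}

This paper gives three answers to the implicit relation problem for particle training on regular generators. First, for generic generators with at least three outputs, lossless summaries can move the trained proposal close to any perfect fit. Second, for the same generators, one discrepancy metric makes training an accurate posterior sampler for most observations. Third, exactness for all lossless summaries under two Gaussian prior scales characterizes linear generators, up to output coordinates.

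We do not settle universality for $q=2$, or rigidity under a single prior variance. We give no bound on the conditioning of the constructed discrepancies or on the cost of learning them. Parametric proposals and nuisance variables that are redrawn at each step are outside our model.

\section*{Broader Impact}

The spread of repeated simulator calibrations, or of repeated image reconstructions, is often reported as uncertainty. In the model studied here, that spread can be set almost arbitrarily by the discrepancy, even when every fit is perfect and the summary loses nothing. It should be checked separately before it is used as a posterior in a decision.

\appendix

\section{Trajectories and Lifts}\label{app:basic}

\begin{proof}[Proof of Proposition \ref{prop:flow}]
The output $y=g(\theta)$ satisfies $\dot y=-G(\theta)\nabla\ell(y)$, so $\dot\theta=E(\theta)\dot y$. The speed $|\nabla(\ell\circ g)|$ is bounded above and is at least $m/\sqrt\Lambda$. It is also the decrease of the loss per unit length. This gives finite arrival time and the length bound. For each $\delta>0$, the trajectory down to loss level $\delta$ depends continuously on $\theta_0$ and on $x$. The remaining part has length at most $\sqrt\Lambda\delta/m$. Continuity follows.
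\end{proof}

The following stability estimate is standard.

\begin{lemma}\label{lem:stable}
Let $\gamma,\gamma'$ be Lipschitz paths on the same interval, of length at most $L$. Let their lifts $\theta,\theta'$ start in a compact set $K$. Then
\[
\sup_t|\theta_t-\theta'_t|\le C\big(|\theta_0-\theta'_0|+\sup_t|\gamma_t-\gamma'_t|\big),
\]
where $C$ depends only on $g$, $K$ and $L$.
\end{lemma}

\begin{proof}
Both lifts stay in a fixed ball, on which $E$ is Lipschitz. Write
\[
\theta_t-\theta'_t=\theta_0-\theta'_0+\int_0^t\big(E(\theta)-E(\theta')\big)\,d\gamma+\int_0^tE(\theta')\,d(\gamma-\gamma').
\]
Integration by parts bounds the last term by $C\sup|\gamma-\gamma'|$. Gronwall's inequality with respect to $|d\gamma|$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

We prove a statement that also serves for Theorem \ref{thm:metric}.

\begin{proposition}\label{prop:shell}
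Let $g$ be nondegenerate, and let $\pi$ have a density. Let $\ell$ be a loss for $x$ whose level set $S=\{\ell=c\}$, $c>0$, is diffeomorphic to a sphere. Let $U\not\ni x$ be an open neighborhood of $S$. For every probability measure $\nu$ on $F_x$ and every $\epsilon>0$, there is a diffeomorphism $\Psi$ with compact support in $U$ such that
\[
W(\pi^{\ell\circ\Psi},\nu)\le\epsilon+\PP_\pi(\ell\le c).
\]
\end{proposition}

It is enough to prove this with $\epsilon$ replaced by an absolute multiple of $\epsilon$.

\subsection{Coordinates}

The set $\{\ell\le c\}$ is compact, by the length bound of Proposition \ref{prop:flow}. Let $p$ maximize $y_q$ on it. Then $p\in S$ and $\nabla\ell(p)$ is a positive multiple of $e_q$. After rescaling $\ell$ and $c$, we have $\nabla\ell(p)=e_q$.

The map $y\mapsto(y_1,\dots,y_{q-1},p_q+\ell(y)-c)$ fixes $p$ and has derivative $I$ there. By a cutoff, its local inverse agrees near $p$ with a diffeomorphism $\Psi_0$ supported in an arbitrarily small ball inside $U$. We replace $\ell$ by $\ell\circ\Psi_0$, choosing the ball so that $\PP_\pi(\ell\le c)$ changes by at most $\epsilon$. Now
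\[
\ell(y)=c+y_q-p_q\qquad\text{near }p .
\]
Let $\Delta\subset S$ be a small flat open $(q-1)$-disc centered at $p$, with closure inside this neighborhood.

The flow of $-\nabla\ell/|\nabla\ell|^2$ gives coordinates $(\omega,s)$ on a collar of $S$ inside $U$, with $\omega\in S$ and $\ell=c-s$. For $\omega\in\Delta$ and small $s$, the point $(\omega,s)$ is $\omega-se_q$. All levels below are taken in this collar. Put $N_s=g^{-1}(S\times\{s\})$.

A \textit{modification in $(s_0,s_1)$} is a diffeomorphism $\Psi$ with compact support in $S\times(s_0,s_1)$. The function $\ell\circ\Psi$ is again a loss. It agrees with $\ell$ outside this shell, and a trajectory that starts above the shell crosses it exactly once.

\subsection{Forcing the Outputs to Follow Given Paths}

\begin{lemma}\label{lem:drag}
Let $(h_r)_{0\le r\le1}$ be a smooth isotopy of $S$ with $h_0$ the identity. Let $K\subset N_{s_0}$ be compact, with $g(K)\ne S\times\{s_0\}$, and let $\epsilon>0$. There are $s_1\in(s_0,s_0+\epsilon)$ and a modification $\Psi$ in $(s_0,s_1)$ with the following property. If $z\in K$ has output $(\omega,s_0)$, then its trajectory under $\ell\circ\Psi$ reaches $N_{s_1}$ within distance $\epsilon$ of the transport of $z$ along $r\mapsto(h_r(\omega),s_0)$.
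\end{lemma}

\begin{proof}
By Lemma \ref{lem:stable}, we can fix $s_1$ so close to $s_0$ that it suffices to approximate transport along
\begin{align}\label{eq:guide}
r\mapsto\big(h_r(\omega),\,s_0+r(s_1-s_0)\big).
\end{align}
Remove from $S$ a point that the outputs of $K$ omit, and identify the rest with $\R^{q-1}$. If $u\in\R^{q-1}$ corresponds to $\omega$, assign the coordinates $\xi=(u,r)$ to the point in Eq.~\ref{eq:guide}. The desired paths become the lines $u=\text{const}$.

Let $\mathcal B\subset\R^{q-1}$ be a closed ball containing the unit neighborhood of the initial values of $u$. Let $\zeta:\R^{q-1}\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $\mathcal B$. For small $\eta>0$, let $\beta:[0,1]\to[0,1]$ be smooth, supported in $(0,1)$, and equal to $1$ on $[\eta,1-\eta]$, with $|\beta'|\le2/\eta$. Define
\[
\sigma(u,r)=r+\eta^2\beta(r)\zeta(u)\sum_{i=1}^{q-1}\cos(u_i/\eta^3),\qquad\Psi(u,r)=(u,\sigma(u,r)).
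\]
For $\eta\le1/(4q)$ we have $\partial_r\sigma\ge1/2$ and $|\sigma-r|\le\eta$. Thus $\Psi$, extended by the identity, is a modification, and $\ell\circ\Psi=c-s_0-(s_1-s_0)\sigma$.

In these coordinates the output satisfies $\dot\xi=M\nabla\sigma$. Here $M=(s_1-s_0)XG(\theta)X^\top$, and $X$ is the Jacobian of $y\mapsto\xi$. While $u\in\mathcal B$, the condition number of $M$ is at most a constant $C$ independent of $\eta$ and $z$. Since $\dot\sigma=\langle\nabla\sigma,M\nabla\sigma\rangle$, we obtain
\begin{align}\label{eq:budget}
|\nabla\sigma|\,|d\xi|\le C\,d\sigma .
\end{align}
Parametrize the trajectory by $\sigma\in[0,1]$. As $|\nabla\sigma|\ge1/2$, the path $\xi$ is $2C$-Lipschitz. It therefore moves by $O(\eta)$ while $\sigma\le2\eta$ or $\sigma\ge1-2\eta$.

In the remaining range we have $\beta=1$, so $|\nabla\sigma|\ge\eta^{-1}|\sin(u_i/\eta^3)|$. Eq.~\ref{eq:budget} gives
\[
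\int\sin^2(u_i/\eta^3)\,|du_i|\le C\eta .
\]
The integrand has a primitive equal to $u_i/2+O(\eta^3)$. Hence $u_i$ changes by $O(\eta)$ over any subinterval of this range.

For small $\eta$, the path consequently never leaves $\mathcal B\times[0,1]$. It has bounded length and stays within $O(\eta)$ of the line $\sigma\mapsto(u(0),\sigma)$, uniformly in $z$. The trajectory is the lift of this path, so Lemma \ref{lem:stable} applies.
\end{proof}

Let $K\subset N_0$ be compact. We call a continuous map $T:K\to N_0$ \textit{attainable} if, for every $\epsilon>0$, there are $s_1\in(0,\epsilon)$ and a modification in $(0,s_1)$ under which each $z\in K$ reaches $N_{s_1}$ within distance $\epsilon$ of $T(z)$.

\begin{lemma}\label{lem:moves}
The following maps are attainable.
\begin{itemize}
\item[(a)] Uniform limits and compositions of attainable maps.
\item[(b)] Transport along a smooth isotopy of $S$, if $g(K)\ne S$.
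\end{itemize}
If $g(K)$ consists of distinct points $p_1,\dots,p_m\in\Delta$, then so are the following.
\begin{itemize}
\item[(c)] The map equal to $P_{\gamma_i}$ on $K\cap F_{p_i}$, for any piecewise smooth paths $\gamma_i$ in $\Delta$ starting at $p_i$.
\item[(d)] For small $\kappa>0$, the map that transports $z\in K\cap F_{p_1}$ along $[p_1,p_1-\kappa\mathbf a(z)]$ and fixes the rest of $K$. Here $\mathbf a=(G_{1q},\dots,G_{q-1,q},0)/G_{qq}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The claim about limits is immediate. For $T_2\circ T_1$, first realize $T_2$ with error $\epsilon/2$ by a modification $\Psi_2$ in $(0,s_2)$. Its support lies in $\{s>\delta\}$ for some $\delta>0$. The map that sends a point to its arrival on $N_{s_2}$ is continuous on a neighborhood in $\R^d$ of the domain of $T_2$. Now realize $T_1$ by $\Psi_1$ in $(0,s_1)$, with $s_1<\delta$, so accurately that the arrival changes by at most $\epsilon/2$. The supports are disjoint, and $\Psi_1\circ\Psi_2$ has the required effect.

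(b) This is Lemma \ref{lem:drag}.

(c) By (a) and Lemma \ref{lem:stable}, we may assume that the paths are smooth on $[0,1]$, and we may perturb them to $\gamma_i(r)+rv_i$ with small $v_i$ tangent to $\Delta$. Two perturbed paths meet at time $r>0$ only if $v_i-v_j=(\gamma_j(r)-\gamma_i(r))/r$. This curve is a null set, since $q-1\ge2$. We may therefore assume that the points $\gamma_i(r)$ are distinct at each time. A time-dependent vector field equal to $\dot\gamma_i(r)$ near $\gamma_i(r)$ then generates an isotopy, and (b) applies.

(d) Run the unmodified flow until $s=\delta$. Near $\Delta$ we have $\dot y=-Ge_q$, so $d\omega/ds=-\mathbf a(\theta)$. Every particle moves by $O(\delta)$, and a particle $z$ over $p_1$ arrives at $\omega=p_1-\delta\mathbf a(z)+O(\delta^2)$.

Take a vector field on $S$ that equals $\omega-p_1$ on a fixed small ball around $p_1$ and vanishes near the other $p_i$. Apply Lemma \ref{lem:drag} at level $\delta$, with error $\delta$, to its flow up to time $\log(\kappa/\delta)$. For small fixed $\kappa$, this flow moves the output of $z$ radially to $p_1-\kappa\mathbf a(z)+O(\delta)$. Let $\delta\to0$ and use Lemma \ref{lem:stable}.
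\end{proof}

\subsection{Sorting the Particles}

Consider a partition of a compact set $K\subset F_p$ into disjoint compact pieces $K_1,\dots,K_m$. We call it \textit{sortable} if the map equal to $P_{\gamma_i}$ on $K_i$ is attainable for all piecewise smooth paths $\gamma_i$ in $\Delta$ starting at $p$. The partition with one piece is sortable by Lemma \ref{lem:moves}(c).

For $p+te_1\in\Delta$, define $a_t=a\circ P_{[p,p+te_1]}$ on $F_p$.

\begin{lemma}\label{lem:sort}
Suppose that $K_1,\dots,K_m$ is sortable and $\lambda\notin a_t(K_1)$. The partition remains sortable when $K_1$ is split into $K_-=K_1\cap\{a_t<\lambda\}$ and $K_+=K_1\cap\{a_t>\lambda\}$.
\end{lemma}

\begin{proof}
We may assume that both parts are nonempty. Transport each $K_i$ along a segment $[p,p_i]$, where the $p_i\in\Delta$ are distinct and $p_1=p+te_1$. Then apply Lemma \ref{lem:moves}(d).

A particle that started at $z\in K_1$ now has first output coordinate $(p_1)_1-\kappa a_t(z)$. The outputs of $K_-$ and $K_+$ thus have disjoint compact convex hulls, both within $O(\kappa)$ of $p_1$. Choose points $p_\pm$ in these hulls. Take a vector field that equals $p_\pm-\omega$ on the respective hull and vanishes at $p_2,\dots,p_m$. By Lemma \ref{lem:moves}(a,b), the limit of transport along its flow is attainable. This moves the two groups to $p_\pm$ along segments of length $O(\kappa)$.

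All groups now have distinct outputs. By Lemma \ref{lem:moves}(c), we can return each group to $p$ and then send it along its own prescribed path. For the return we use $[p_i,p]$, preceded by $[p_\pm,p_1]$ for the two new groups. The composite differs from the desired map only through inserted loops of length $O(\kappa)$. Let $\kappa\to0$, and use Lemmas \ref{lem:stable} and \ref{lem:moves}(a).
\end{proof}

\subsection{Completion of the Proof}

We use the Chow--Rashevskii theorem \cite{montgomery}: if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of their integral curves, run forward or backward.

\begin{proof}[Proof of Proposition \ref{prop:shell}]
\textit{Step 1: collecting the particles.} Let $\mu_0$ be the subprobability law of the arrival on $N_0$ of particles that start with $\ell\circ g>c$. The arrival map is a smooth submersion, so $\mu_0$ has a density on $N_0$. Modifications in $(0,s_1)$ do not change $\mu_0$.

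Choose $p^*\in S\setminus\{p\}$, and identify $S\setminus\{p^*\}$ stereographically with $\R^{q-1}$, sending $p$ to $0$. Transport along rays gives a map $T_0:N_0\setminus F_{p^*}\to F_p$. It is a submersion, because it restricts to a diffeomorphism on each fiber. Hence $\mu=(T_0)_\#\mu_0$ has no atoms. Dilations of $\R^{q-1}$ extend smoothly to $S$, so $T_0$ is attainable on compact sets by Lemma \ref{lem:moves}(a,b). Choose a compact $K_0\subset N_0\setminus F_{p^*}$ with $\mu_0(N_0\setminus K_0)\le\epsilon$, and put $K'=T_0(K_0)$.

\textit{Step 2: destinations.} We claim that $R_\ell:F_p\to F_x$ is onto. Let $\theta_t(z)$ be the point of the trajectory from $z$ at loss level $(1-t)c$. The maps
\[
z\mapsto P_{[g(\theta_t(z)),\,x]}\,\theta_t(z),\qquad0\le t\le1,
\]
form a homotopy from the diffeomorphism $P_{[p,x]}$ to $R_\ell$. They move points by a uniformly bounded distance, so the homotopy is proper. Thus $R_\ell$ has degree one modulo two, which proves the claim.

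Choose $\vartheta_j\in F_x$ and weights $\nu_j$ with $W(\sum_{j=1}^k\nu_j\delta_{\vartheta_j},\nu)\le\epsilon$. The sets $O_j=\{z\in F_p:|R_\ell(z)-\vartheta_j|<\epsilon\}$ are open and nonempty.

\textit{Step 3: steering small sets.} Let $\Delta_2=\Delta\cap(p+\operatorname{span}(e_1,e_2))$. The manifold $g^{-1}(\Delta_2)$ is connected. By (H), the fields $E_1,E_2$ and their brackets span its tangent spaces. For each $z\in F_p$ and each $j$, the Chow--Rashevskii theorem therefore gives a piecewise linear loop $\gamma$ in $\Delta_2$, based at $p$, with $P_\gamma z\in O_j$. The same loop works near $z$.

By compactness, there is $\delta>0$ such that every subset of $K'$ of diameter at most $\delta$ can be sent into any chosen $O_j$ by one loop. Since $\mu$ has no atoms, we can decrease $\delta$ so that all such Borel sets also have $\mu$-mass at most $\epsilon/k$.

\textit{Step 4: sorting into small sets.} The $m$-th derivative of $t\mapsto a_t(z)$ at $0$ is $E_1^ma(z)$. By (S), the functions $a_t$ separate the points of $F_p$. The set of pairs in $K'$ at distance at least $\delta$ is compact. Hence there are $t_1,\dots,t_n$ and $\eta>0$ such that every such pair satisfies $|a_{t_i}(z)-a_{t_i}(z')|>\eta$ for some $i$.

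Choose $\lambda_0$ so that each set $\{a_{t_i}\in\lambda_0+\eta\mathbb Z\}$ is $\mu$-null. Shrink $K_0$ to a compact subset, losing mass at most $\epsilon$, so that $K=T_0(K_0)$ avoids these sets. The thresholds $\lambda_0+\eta\mathbb Z$ split $K$ into finitely many compact cells of diameter at most $\delta$. Repeated use of Lemma \ref{lem:sort} shows that this partition is sortable.

\textit{Step 5: assignment.} Give each cell the $\mu_0$-mass of its preimage in $K_0$. For $j=1,\dots,k$ in turn, assign unused cells to $j$ as long as their total mass does not exceed $\nu_j$. If any cells remain, then each $j$ has received at least $\nu_j-\epsilon/k$. The remaining mass is thus at most $\epsilon$.

Send each assigned cell into its set $O_j$ by a loop from Step 3, and fix the other cells. The composition of this map with $T_0$ is attainable. Below the shell the loss is unchanged, and $R_\ell$ is continuous. A sufficiently accurate realization therefore brings every particle assigned to $j$ within $2\epsilon$ of $\vartheta_j$.

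All other particles have total mass at most $\PP_\pi(\ell\le c)+3\epsilon$. Coupling the assigned particles with their targets gives $W(\pi^{\ell\circ\Psi},\nu)\le\PP_\pi(\ell\le c)+6\epsilon$. Composing with $\Psi_0$ returns us to the original loss.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Take $\ell(y)=|y-x|$ and $U=\{0<|y-x|<\epsilon/2\}$. Choose $c\in(0,\epsilon/2)$ with $\PP_\pi(\ell\le c)\le\epsilon/2$. Proposition \ref{prop:shell}, with accuracy $\epsilon/2$, gives (i).

For (ii), let $L\ge1$ be a Lipschitz constant of $\Psi$. Choose a smooth $\phi$ with $\phi(0)=0$ and $0<\phi'\le1$, such that $\phi'=1/L$ on $[0,\epsilon/2]$ and $\phi'=1$ on $[\epsilon,\infty)$. The discriminator $D=-\phi\circ\ell_{\Psi,x}$ has the same trajectories, up to speed. Since $\Psi$ preserves the $\epsilon/2$-ball around $x$ and is the identity outside it, $D$ is $1$-Lipschitz and within $\epsilon$ of $D^*$.
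\end{proof}

\section{Proof of Theorem \ref{thm:metric}}\label{app:metric}

A metric must be symmetric, so a change to the loss for one observation also changes the loss for others. We avoid interference by placing all modifications in a set where observations rarely fall. It suffices to obtain the error $3\epsilon$.

\textit{Step 1: a symmetric starting point.} By Vitali's covering theorem, there are finitely many disjoint closed balls $B_j$ of diameter less than $1$, with $\PP_\pi(B_j)\le\epsilon$ and total mass greater than $1-\epsilon$. Choose smaller concentric open balls $B_j^-$, still of total mass greater than $1-\epsilon$. Let $\chi_j$ be a smooth, radially nonincreasing cutoff, equal to $1$ on $B_j^-$ and supported in the interior of $B_j$. Put $U_j=\{0<\chi_j<1\}$.

By Lusin's theorem, there is a compact $A_0\subset\bigcup_jB_j^-$ of mass greater than $1-\epsilon$ on which $x\mapsto\nu_x$ is continuous and $\nu_x(F_x)=1$. Choose $h>0$ so that the $3h$-neighborhood of $A_0$ lies in $\bigcup_jB_j^-$. Let $V$ be the open $h$-neighborhood of $A_0$. Take a smooth $\beta$ with values in $[0,1]$, equal to $0$ on $[0,h]$ and to $1$ on $[2h,\infty)$. Define
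\[
L_0(x,y)=|x-y|+3\beta(|x-y|)\Big(1-\sum_j\chi_j(x)\chi_j(y)\Big).
\]
For $x\in V\cap B_j$, this equals $\ell_x(y):=|x-y|+3(1-\chi_j(y))$. Its derivative along each ray from $x$ is at least $1$. So $\ell_x$ is a loss with star-shaped spherical level sets. Moreover, $\{\ell_x=2\}\subset U_j$ and $\{\ell_x\le2\}\subset B_j$.

\textit{Step 2: finitely many modifications.} For each $x\in A_0\cap B_j$, Proposition \ref{prop:shell} gives a diffeomorphism $\Psi$ supported in $U_j$ with $W(\pi^{\ell_x\circ\Psi},\nu_x)<3\epsilon$. By Proposition \ref{prop:flow}, the same $\Psi$ works for nearby points of $A_0$. Compactness and inner regularity now give disjoint compact sets $A_1,\dots,A_n\subset A_0$ whose union $A$ has mass at least $1-\epsilon$. Each $A_m$ lies in one ball $B_{j(m)}$ and is served by one diffeomorphism $\Psi_m$.

Choose smooth cutoffs $\alpha_m$ with values in $[0,1]$, equal to $1$ on $A_m$, and with disjoint compact supports in $V\cap B_{j(m)}$. Put
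\[
f(x,y)=\sum_m\alpha_m(x)\big(\ell_x(\Psi_m(y))-\ell_x(y)\big),\qquad L(x,y)=L_0(x,y)+f(x,y)+f(y,x).
\]
The function $f$ is smooth and compactly supported in $V\times\bigcup_jU_j$. These two factors are at distance at least $2h$, so at most one of $f(x,y)$ and $f(y,x)$ is nonzero. Therefore $L$ is symmetric, and $L(x,\cdot)=\ell_x\circ\Psi_m$ for $x\in A_m$.

The function $b(x,y)=L(x,y)-|x-y|$ is smooth, bounded and Lipschitz, and it vanishes for $|x-y|\le h$. Also, $L\ge h$ whenever $|x-y|\ge h$. Indeed, where $f(x,y)\ne0$, the value $L(x,y)$ is a convex combination of two values of $\ell_x$ on $U_j$, both at least $2h$. It follows that $L$ lies between two positive multiples of $|x-y|$.

\textit{Step 3: the triangle inequality.} Let $\phi$ be smooth, concave and nondecreasing, with $\phi(t)=t$ near $0$ and $\phi$ constant on $[h/2,\infty)$. For $\kappa>0$, define
\[
\rho(x,y)=\phi(L(x,y))+\kappa L(x,y)=\phi(|x-y|)+\kappa|x-y|+\kappa b(x,y).
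\]
This is an increasing function of $L$ with derivative in $[\kappa,1+\kappa]$. It has the same trajectories as $L$, so (i) and (ii) hold once $\rho$ is a metric.

To prove $\rho(x,z)\le\rho(x,y)+\rho(y,z)$, assume by symmetry that $|x-y|\le|y-z|$. If $|y-z|\le h/2$, all three values of $b$ vanish and concavity gives the inequality. Otherwise $\phi(|x-z|)\le\phi(|y-z|)$, and
\[
\kappa\big(b(x,z)-b(y,z)-b(x,y)\big)\le\kappa C\min(|x-y|,1)\le\phi(|x-y|)
\]
for a sufficiently small fixed $\kappa$. Adding the Euclidean triangle inequality completes the proof.\qed

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

The proof counts dimensions, in the manner of the genericity arguments of Aeyels \cite{aeyels} and Sontag \cite{sontag}. Put $k=2d+1$. The jet of order $k+1$ of a scalar function has $n_0=\binom{3d+2}{d}$ components.

\textit{Step 1: the outer weights control the jets at any two points.} Let $Z$ be the analytic manifold of triples $(\theta,\theta',\lambda)$, where $\theta\ne\theta'$ and $\lambda$ is a unit linear functional on pairs of such jets. Its dimension is $2d+2n_0-1<n$. Applying $\lambda$ to the jets of the neuron $\tanh(\langle v,\cdot\rangle+b)$ gives a function on $Z$, jointly analytic with $(v,b)$.

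The span of the neurons is dense in $C^{k+1}$ on compact sets \cite[Theorem 4.1]{pinkus}. So at each point of $Z$, this function is nonzero for some $(v,b)$, and hence for almost every $(v,b)$. The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic submanifolds of smaller dimension.

We now add neurons one at a time, testing each at one point of every submanifold in the current cover. For almost every choice, the dimension of the cover of their common zero set drops at each step. After $n$ steps, the set is empty. Fix such inner weights $(v_j,b_j)$. For all $\theta\ne\theta'$, the affine map from $w=(w_j)$ to the pair of $(k+1)$-jets of $g$ is then surjective.

\textit{Step 2: the jets control the quantities in (H) and (S).} Let $Y_1=[E_1,E_2]$ and $Y_{m+1}=[E_1,Y_m]$. Since $JE_i=e_i$, each $Y_m$ lies in $\ker J$. Both $Y_m$ and $E_1^ma$ depend only on the $(m+1)$-jet of $g$.

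Translate the point under study to $0$. Add to $g$ a homogeneous polynomial $h$ of degree $m+1$, where $1\le m\le k$. This leaves the $m$-jet unchanged, and so it preserves $Y_j(0)$ and $E_1^ja(0)$ for $j<m$. In the formulas below, coefficients and directions of differentiation are frozen at $0$. Let $Q$ be the orthogonal projection onto $\ker J(0)$. Differentiating $E=J^\top(JJ^\top)^{-1}$ gives the increment
\[
\delta E=Q(Dh)^\top G^{-1}-E(Dh)E+O(|\theta|^{m+1}).
\]
Only the top-order derivatives in the bracket change, so
\[
\delta Y_m(0)=Q\big(\partial_{E_1}^m\delta E_2-\partial_{E_1}^{m-1}\partial_{E_2}\delta E_1\big)(0).
\]
For $v\in\ker J(0)$, take $h=\chi\,Ge_2$ with $\chi(\theta)=\langle\nabla g_1,\theta\rangle^m\langle v,\theta\rangle/m!$. To this order, $Q\delta E_1=0$ and $Q\delta E_2=Q\nabla\chi$. Since $\langle\nabla g_1,E_1\rangle=1$ and $\langle v,E_1\rangle=0$, we get $\delta Y_m(0)=v$.

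Next take $h=\langle\xi,\theta\rangle^{m+1}e_1$. Then
\[
\delta(E_1^ma)(0)=(m+1)!\,\langle\xi,E_1\rangle^m\langle\xi,\nabla g_q\rangle/G_{qq},
\]
which is nonzero for a suitable $\xi$.

By this triangular structure, the maps from full-rank jets to $(Y_m)_{m=1}^k$ and to $(E_1^ma)_{m=1}^k$ are each submersions. For the first map, we use a local frame of $\ker J$ that depends only on $J$.

\textit{Step 3: counting dimensions.} The set $\mathcal W$ of outer weights for which $g$ is regular is open. The $(d-q)\times k$ matrices of rank less than $d-q$ form finitely many manifolds, each of codimension at least $k-(d-q)+1>d$. By Steps 1 and 2, the pairs $(w,\theta)$ at which $Y_1,\dots,Y_k$ fail to span $\ker J$ lie in countably many manifolds of dimension less than $\dim\mathcal W$.

Likewise, consider the triples $(w,\theta,\theta')$ with $\theta\ne\theta'$ and $E_1^ma(\theta)=E_1^ma(\theta')$ for $1\le m\le k$. They form a manifold of dimension $\dim\mathcal W+2d-k<\dim\mathcal W$. Both exceptional sets project to null subsets of $\mathcal W$. Outside these, (H) and (S) hold. Fubini's theorem completes the proof.\qed

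\section{Proofs of Proposition \ref{prop:local} and Theorem \ref{thm:rigid}}\label{app:rigid}

\begin{proof}[Proof of Proposition \ref{prop:local}]
For each $\Psi$, the map $x\mapsto\pi^{\ell_{\Psi,x}}$ is weakly continuous, and $\PP_\pi$ has full support. Exactness therefore gives a continuous version of $\pi_x$ that equals $\pi^{\ell_{\Psi,x}}$ for all $x$ and $\Psi$.

Fix $x$ and $i$. Let $\Xi$ be a diffeomorphism supported in the open ball of radius $2$ around $0$, with $\Xi(e_i)=0$. For $t\ne0$, put $\Psi_t(y)=x+t\,\Xi((y-x)/t)$. The loss
\[
\ell_t(y)=\ell_{\Psi_t,x+te_i}(y)=|\Psi_t(y)-x|
\]
agrees with $\ell_0(y)=|y-x|$ outside the ball of radius $2|t|$ around $x$. Its gradient is bounded below uniformly in $t$.

The two trajectories from a given start coincide until the output reaches this ball. By Proposition \ref{prop:flow}, both have length $O(|t|)$ afterwards. So $R_{\ell_t}(\theta)$ is the transport of $R_{\ell_0}(\theta)$ along a path from $x$ to $x+te_i$ of length $O(|t|)$, uniformly in $\theta$. Eq.~\ref{eq:lift} gives
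\[
R_{\ell_t}=R_{\ell_0}+tE_i(R_{\ell_0})+O(t^2),
\]
locally uniformly in the value of $R_{\ell_0}$. For $\phi\in C^1_c(\R^d)$, write $m_\phi(x)=\int\phi\,d\pi_x$. Dominated convergence yields
\begin{align}\label{eq:parallel}
\partial_im_\phi(x)=\int E_i\phi\,d\pi_x .
\end{align}
In particular, $m_\phi$ is $C^1$.

Let $f=\operatorname{div}E_i+\langle E_i,\nabla\log\pi\rangle$. If $m_\phi$ vanishes identically, then Eq.~\ref{eq:parallel} and integration by parts give
\[
\int\phi f\,d\pi=-\int E_i\phi\,d\pi=0 .
\]
Apply this to $\phi=\zeta(g)\big(\phi_1m_{\phi_2}(g)-\phi_2m_{\phi_1}(g)\big)$, with $\zeta,\phi_1,\phi_2$ smooth and compactly supported. Since $\zeta$ is arbitrary, continuity gives, for every $x$,
\[
m_{\phi_1f}(x)\,m_{\phi_2}(x)=m_{\phi_2f}(x)\,m_{\phi_1}(x).
\]
Hence $f$ is constant on the support of $\pi_x$. By the coarea formula, this support is all of $F_x$ for almost every $x$. The derivative of $f$ along $\ker J$ thus vanishes on a dense set, and so everywhere. The fibers are connected, which proves the claim.
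\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Suppose that (iii) holds. Training preserves the component of $\theta$ in $\ker B$. Under $\mathcal N(0,\tau I)$, this component is independent of $B\theta$. This is the familiar linear argument, and it gives (ii). Clearly (ii) implies (i).

Assume (i). By Proposition \ref{prop:local}, the function $\operatorname{div}E_i-\langle E_i,\theta\rangle/\tau$ is constant on fibers for two values of $\tau$. Subtracting, we get $E^\top\theta=f(g(\theta))$ for a smooth $f:\R^q\to\R^q$.

\textit{Step 1: an eikonal equation.} Let $\psi(x)=\frac12\min_{\theta\in F_x}|\theta|^2$. Transport along segments shows that $\psi$ is locally Lipschitz. Transporting a minimizer gives
\[
\psi(x+v)\le\psi(x)+\langle f(x),v\rangle+O(|v|^2).
\]
So $\nabla\psi=f$ wherever $\psi$ is differentiable, and hence everywhere.

The orthogonal projection of $\theta$ onto the range of $J(\theta)^\top$ is therefore
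\[
J^\top E^\top\theta=\nabla(\psi\circ g)(\theta).
\]
Put $u=2\psi\circ g-|\theta|^2/2$. Its gradient is the reflection of $\theta$ in that range, so
\begin{align}\label{eq:eikonal}
|\nabla u(\theta)|=|\theta|\qquad\text{for all }\theta\in\R^d .
\end{align}

\textit{Step 2: $u$ is quadratic.} The flow of $\nabla u$ is complete by Eq.~\ref{eq:eikonal}. Differentiating $|\nabla u|^2=|\theta|^2$ twice shows that $M=\nabla^2u$ satisfies $\dot M=I-M^2$ along this flow. The solution stays diagonal in an eigenbasis of $M(0)$. A solution of $\dot\lambda=1-\lambda^2$ exists for all real times only if $|\lambda|\le1$. Thus $\nabla u$ is $1$-Lipschitz.

For $0\le t\le1$, we now have
\[
|\theta|=|\nabla u(\theta)|\le|\nabla u(t\theta)|+|\nabla u(\theta)-\nabla u(t\theta)|\le t|\theta|+(1-t)|\theta| .
\]
Equality forces $\nabla u(t\theta)=t\nabla u(\theta)$. Dividing by $t$ and letting $t\to0$ gives $\nabla u(\theta)=M_0\theta$, where $M_0=\nabla^2u(0)$. This matrix is symmetric, and it is orthogonal by Eq.~\ref{eq:eikonal}. So $\Pi=(I+M_0)/2$ is an orthogonal projection, and $\nabla(\psi\circ g)=\Pi\theta$. Since $\psi(g(0))=0$, we obtain $\psi(g(\theta))=|\Pi\theta|^2/2$.

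\textit{Step 3: the fibers are parallel.} By Steps 1 and 2, $(I-\Pi)\theta\in\ker J(\theta)$ for every $\theta$. Hence $g(\Pi\theta+t(I-\Pi)\theta)$ is constant for $t>0$, and continuity gives $g=g\circ\Pi$.

The fiber through $0$ therefore contains $\ker\Pi$. It is also contained in $\ker\Pi$, because $\psi\circ g$ vanishes on it. So $\Pi$ has rank $q$. The restriction of $g$ to the range of $\Pi$ is a local diffeomorphism whose fibers are nonempty and connected. It is thus a diffeomorphism onto $\R^q$, which proves (iii).
\end{proof}

\end{document}
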